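# A Negatively Correlated 2.6-Rounding of the k-Median LP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar and Li showed that a solution of the natural LP for metric k-median can be rounded to k facilities so that the marginals are preserved, the openings are negatively correlated, and each client pays at most 3.25 times its fractional cost in expectation. They asked whether their approach can reach a ratio below 3. We give a polynomial-time rounding that has all of these properties and ratio 2.6. We also show that a marginal-preserving rounding with pairwise negatively correlated openings cannot have a ratio below 2, even if it may open any number of facilities. We do not close the gap between 2 and 2.6.

The algorithm needs neither filtering nor matching. Clients compete for overlapping sets of facilities. We construct a potential under which, for any two clients, the changes they cause in each other's potential sum to at most zero. Averaging over the clients then yields a bundle that does not increase the total potential.

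## 1 Introduction

An instance of the metric k-median problem consists of a set $\mathcal F$ of facilities, a nonempty set $\mathcal C$ of clients, a metric $d$ on $\mathcal F\cup\mathcal C$, and an integer $k\ge1$. The task is to open a set $S$ of at most $k$ facilities minimizing $\sum_j d(j,S)$, where $d(j,S)=\min_{i\in S}d(i,j)$. Its natural relaxation is

$$
\text{LP(1)}\qquad \min\sum_{i,j}d(i,j)x_{i,j}\quad\text{s.t.}\quad \sum_i x_{i,j}=1\ \ \forall j;\qquad 0\le x_{i,j}\le y_i\le 1\ \ \forall i,j;\qquad \sum_i y_i\le k .
$$

We write $d_{av}(j)=\sum_i d(i,j)x_{i,j}$ for the fractional cost of client $j$, and $\operatorname{vol}(T)=\sum_{i\in T}y_i$ for the volume of a set $T$.

Charikar, Guha, Tardos and Shmoys [7] obtained the first constant-factor approximation by rounding LP(1). Local search gives $3+\epsilon$ [3]. Archer, Rajagopalan and Shmoys [2] bounded the integrality gap by 3, using an exponential-time algorithm.

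Charikar and Li [8] asked more of a rounding. Their random solution respects the bound $k$, has marginals $y$, is negatively correlated, and loses a factor of at most 3.25 for each client. Such a distribution can be used when LP(1) is only part of a larger relaxation, since it preserves linear costs in expectation and satisfies Chernoff bounds. They left open whether this approach can beat the ratio 3.

The approximation ratio for k-median has since dropped to $1+\sqrt3+\epsilon$ [15], to $2+\epsilon$ [10, 4], and, in a recent preprint, to $1+2/e+\epsilon$ [16]. These results do not settle the question of Charikar and Li. The iterative roundings of [4, 5, 12, 16] preserve marginals in their basic form, but then control the number of open facilities only in expectation. They also close many facilities together when a common neighbour opens, which can correlate those facilities positively. The approximation algorithms first allow extra facilities and then remove them by a separate reduction, which does not preserve the given fractional solution.

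### 1.1 Our results

A set function $g$ is *supermodular* if $g(A)+g(B)\le g(A\cup B)+g(A\cap B)$ for all $A,B$.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given any rational feasible solution $(x,y)$ of LP(1), returns a set $S\subseteq\mathcal F$ with the following properties.*

1. *$|S|$ is $\lfloor\operatorname{vol}(\mathcal F)\rfloor$ or $\lceil\operatorname{vol}(\mathcal F)\rceil$. In particular, $|S|\le k$ always.*
2. *$\Pr[i\in S]=y_i$ for every facility $i$.*
3. *$\mathbb E\,g(S)\le\mathbb E\,g(R)$ for every supermodular $g$, where $R$ contains each $i$ independently with probability $y_i$. In particular, for every $T\subseteq\mathcal F$,*
$$\Pr[T\subseteq S]\le\prod_{i\in T}y_i,\qquad \Pr[T\cap S=\emptyset]\le\prod_{i\in T}(1-y_i).$$
4. *$\mathbb E\,d(j,S)\le 2.6\,d_{av}(j)$ for every client $j$.*

To our knowledge, 3.25 was the best previous ratio for a negatively correlated, marginal-preserving rounding. The analysis in [8] treats co-located copies of a facility as different facilities. Theorem 1 holds for the original facilities.

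Without negative correlation and the cardinality constraint, marginals can be preserved with ratio $1+2/e+\epsilon$ [16, 12]. Negative correlation alone rules this out.

**Theorem 2.** *For every $k\ge2$ there are an instance and a feasible solution $(x,y)$ with the following property. Every random set $S$, of any size, with marginals $y$ and pairwise negatively correlated openings satisfies*
$$\sum_j\mathbb E\,d(j,S)\ge\Big(2-\sqrt{2/k}\Big)\sum_j d_{av}(j).$$

Several ingredients come from earlier work. Bundles of volume at most 1 are used in [8]. Potentials that combine a client's remaining fractional cost with a backup distance appear in [4], and coefficients that depend on the remaining volume appear in [16, 12]. Summing an inequality over ordered pairs of clients is reminiscent of the dual-fitting analysis of [13]. We sample by a variant of pipage rounding [1, 17, 9], and pass from total cost to individual clients as in [6].

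The new ingredient is the exchange inequality of Lemma 2. It relies on a backup distance that takes into account facilities that have not yet been rounded.

## 2 The rounding algorithm

We start with an overview. Independent rounding may leave a client with no open facility nearby. The client is protected if its fractional facilities form a *bundle*, inside which the openings are mutually exclusive. However, different clients want overlapping bundles, and the bundles must be disjoint.

Each client therefore holds a *claim*, the set it would like to turn into a bundle. Its potential bounds what it would pay if the claim were granted, and adds a surcharge. Granting the claim of $h$ may remove facilities from the claim of $j$, but it also creates a bundle near $j$ and reduces the surcharge of $j$. We show that the effect of $h$ on $j$ and the effect of $j$ on $h$ sum to at most zero. For any weights on the clients, some claim can then be granted without increasing the weighted potential.

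The algorithm has four phases.

### 2.1 Splitting phase

Discard the facilities with $y_i=0$. For every other facility $i$, cut the interval $[0,y_i]$ at the points $x_{i,j}$, $j\in\mathcal C$. Each resulting interval is a *piece* located at $i$, and its volume is its length. We denote the volume of a piece $e$ by $y_e$ and extend $\operatorname{vol}$ to sets of pieces.

For a set $T$ of pieces, let
$$D_j(T)=\sum_{e\in T}y_e\,d(j,e).$$
Let $\mathcal F_j$ consist of the pieces in the intervals $[0,x_{i,j}]$, over all $i$. Then $\operatorname{vol}(\mathcal F_j)=1$ and $D_j(\mathcal F_j)=d_{av}(j)$.

Let $B(j,t)$ be the set of pieces at distance at most $t$ from $j$. Let $L$ be the diameter of the metric, and put $d(j,\emptyset)=L$.

We use the rational number $c_e=1/(1+y_e+y_e^2/2)$ as a pessimistic estimate of the probability that piece $e$ stays closed. Note that $c_e\ge\exp(-y_e)\ge1-y_e$.

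**Lemma 1.** *If $T$ is a set of pieces of volume $u$, then*
$$1-u+\frac{u^2}{2+u}\ \le\ \prod_{e\in T}c_e\ \le\ 1-u+\frac{u^2}{2}.$$

*Proof.* The left side equals $(2-u)/(2+u)$. This is at most $\exp(-u)$ because $\tanh(u/2)\le u/2$. For the upper bound, expanding the product gives $\prod_e(1+y_e+y_e^2/2)\ge1+u+u^2/2$. Moreover, $(1+u+u^2/2)(1-u+u^2/2)=1+u^4/4\ge1$. ∎

### 2.2 Bundling phase

A *bundling* $\mathcal U$ is a family of disjoint sets of pieces, called bundles, each of volume at most 1. A piece that lies in no bundle is *free*.

For a set $K$ of free pieces, define a random set $O(\mathcal U,K)$ by the following independent choices:

- Each bundle contributes at most one piece, namely $e$ with probability $y_e$.
- Each free piece $e\notin K$ is included with probability $1-c_e$.

No piece of $K$ is included. The *backup distance* of $j$ is
$$b_j(K)=\mathbb E\,d(j,O(\mathcal U,K))=\int_0^L\prod_{U\in\mathcal U}\big(1-\operatorname{vol}(U\cap B(j,t))\big)\prod_{\substack{e\in B(j,t)\setminus K\\ e\text{ free}}}c_e\;dt.\tag{1}$$
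We write $\operatorname{cost}_j(\mathcal U)=b_j(\emptyset)$.

Let $s(m)=0.3(1+m^2)$. For a set $K$ of free pieces of volume $m\le1$, the *potential* of $j$ is
$$\Phi_j(K)=\big(1+m+s(m)\big)D_j(K)+(1-m)\,b_j(K).\tag{2}$$
Both $b_j$ and $\Phi_j$ refer to the current bundling.

This phase takes weights $w_j\ge0$ as input and ignores the clients of weight zero. It starts with $\mathcal U=\emptyset$ and the claims $K_j=\mathcal F_j$. While some claim is nonempty, it performs one of two steps.

- **Release.** Suppose there are clients $j,h$, possibly equal, with $K_j\cap K_h\ne\emptyset$ and $\Phi_j(K_j\setminus K_h)\le\Phi_j(K_j)$. Replace $K_j$ by $K_j\setminus K_h$. The released pieces remain free.
- **Grant.** If no release applies, choose a client $h$ with $K_h\neq\emptyset$, add $K_h$ to $\mathcal U$, and remove its pieces from all claims. Choose $h$ to minimize the resulting value of $\sum_jw_j\Phi_j(K_j)$.

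Let $\Delta(j,h)$ be the change in the potential of $j$ if the claim of $h$ is granted. The following lemma is proved in Section 3.

**Lemma 2 (exchange inequality).** *Suppose no release applies, and let $K_h\neq\emptyset$. If $K_j\cap K_h=\emptyset$, then $\Delta(j,h)\le0$. Otherwise,*
$$\Delta(j,h)+\Delta(h,j)\le0 .$$

**Lemma 3.** *The bundling phase ends with a bundling $\mathcal U$ such that*
$$\sum_jw_j\operatorname{cost}_j(\mathcal U)\le2.6\sum_jw_jd_{av}(j).$$

*Proof.* Every step decreases $\sum_j|K_j|$, so the phase ends. The potential of $j$ is $2.6\,d_{av}(j)$ at the start and $\operatorname{cost}_j(\mathcal U)$ at the end. It remains to show that no step increases the weighted potential.

A release changes only one client's potential and does not increase it. Before a grant, let $H$ be the set of clients with nonempty claims. By Lemma 2,
$$\sum_{h\in H}w_h\sum_jw_j\Delta(j,h)\le\frac12\sum_{j,h\in H}w_jw_h\big(\Delta(j,h)+\Delta(h,j)\big)\le0 .$$
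The weights $w_h$ are positive, so some $h\in H$ has $\sum_jw_j\Delta(j,h)\le0$. ∎

### 2.3 Mixing phase

Next we obtain a bound for each client separately.

**Lemma 4.** *One can compute in polynomial time a distribution over bundlings such that $\mathbb E\operatorname{cost}_j(\mathcal U)\le2.6\,d_{av}(j)$ for every $j$.*

*Proof.* Consider the following system in the variables $w$:
$$w\ge0,\qquad\sum_jw_j\big(\operatorname{cost}_j(\mathcal U)-2.6\,d_{av}(j)\big)\ge1\quad\text{for every bundling }\mathcal U.$$
For every $w\ge0$, Lemma 3 supplies a violated constraint. This separation oracle runs in polynomial time, and all coefficients have polynomial bit length (see Section 3.1). The ellipsoid method [11] therefore finds polynomially many bundlings whose constraints, together with $w\ge0$, are already infeasible.

By Farkas' lemma, some convex combination of these bundlings has $\mathbb E\operatorname{cost}_j(\mathcal U)-2.6\,d_{av}(j)\le0$ for all $j$. We find it by solving an LP of polynomial size. ∎

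We draw $\mathcal U$ from this distribution.

### 2.4 Sampling phase

The pieces of one facility may lie in several bundles, and we must avoid opening that facility twice.

Turn every free piece into a bundle of its own. For a bundle $U$ and an original facility $i$, let $z_{U,i}$ be the volume of the pieces of $i$ in $U$. Put $z_i=\sum_Uz_{U,i}$, so that initially $z_i=y_i$. Call $i$ *saturated* if $z_i=1$.

1. While some bundle $U$ has two unsaturated facilities $i\ne i'$ with $z_{U,i},z_{U,i'}>0$, add $\delta$ to $z_{U,i}$ and subtract $\delta$ from $z_{U,i'}$. Here $\delta$ is random with mean zero, and takes one of the two values $\min\{z_{U,i'},1-z_i\}$ and $-\min\{z_{U,i},1-z_{i'}\}$.
2. Forget the bundles. While two coordinates $z_i,z_{i'}$ are fractional, transfer a random amount of mean zero between them, so that both stay in $[0,1]$ and one becomes integral.
3. If one fractional coordinate $z_i$ remains, set it to 1 with probability $z_i$ and to 0 otherwise. Return $S=\{i:z_i=1\}$.

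**Lemma 5.** *For every fixed bundling $\mathcal U$, the set $S$ has properties 1–3 of Theorem 1, and $\mathbb E\,d(j,S)\le\operatorname{cost}_j(\mathcal U)$ for every $j$.*

*Proof.* Steps 1 and 2 preserve $\sum_iz_i$, and every $z_i$ is a martingale. This gives properties 1 and 2.

Let $g$ be supermodular, and let $G(z)$ be its expectation under independent rounding of $z$. The function $G$ is multilinear and has nonnegative mixed second derivatives. It is therefore concave along any transfer between two coordinates, so $\mathbb E\,G(z)$ never increases. This gives property 3. The two displayed inequalities follow because the indicators of $T\subseteq S$ and of $T\cap S=\emptyset$ are supermodular in $S$.

For the last assertion, fix $T\subseteq\mathcal F$ and put
$$Q_T=\prod_U\Big(1-\sum_{i\in T}z_{U,i}\Big).$$
Let $Q'_T=0$ if $T$ contains a saturated facility, and $Q'_T=Q_T$ otherwise. In an iteration of step 1, $Q_T$ is nonnegative and affine in $\delta$, and saturated facilities stay saturated. Hence $\mathbb E\,Q'_T$ does not increase.

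At the end of step 1, each bundle has at most one unsaturated facility with a positive entry. If $T$ contains no saturated facility, this gives
$$Q'_T=\prod_{i\in T}\prod_U(1-z_{U,i})\ge\prod_{i\in T}(1-z_i).$$
If $T$ contains a saturated facility, both $Q'_T$ and $\prod_{i\in T}(1-z_i)$ are zero.

By the concavity above, the expectation of $\prod_{i\in T}(1-z_i)$ does not increase in steps 2 and 3. Thus $\Pr[S\cap T=\emptyset]$ is at most the initial value of $Q_T$.

Now let $T$ be the set of facilities within distance $t$ of $j$. Since $1-y_e\le c_e$, the initial value of $Q_T$ is at most the integrand of (1) with $K=\emptyset$. The set $S$ is nonempty because $\operatorname{vol}(\mathcal F)\ge1$. Integrating over $t\in[0,L]$ completes the proof. ∎

Properties 1–3 are preserved when we average over $\mathcal U$. Lemmas 4 and 5 therefore imply Theorem 1.

## 3 Proof of the exchange inequality

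We first bound $\Delta(j,h)$ and add the two bounds for a pair of clients. Almost everything cancels, leaving one positive term that grows with the difference between the volumes of the two claims. We pay for this term using the fact that the client with the smaller claim has not released the common pieces.

Fix clients $j$ and $h$, and put
$$A=K_j\cap K_h,\qquad T_j=K_j\setminus A,\qquad T_h=K_h\setminus A .$$
Let $a$, $m_j$ and $m_h$ be the volumes of $A$, $K_j$ and $K_h$.

Suppose first that $A=\emptyset$. Granting $K_h$ leaves $K_j$ unchanged. In (1), it replaces the factor $\prod_{e\in K_h\cap B(j,t)}c_e$ by $1-\operatorname{vol}(K_h\cap B(j,t))$, which is no larger by Lemma 1. Hence $\Delta(j,h)\le0$.

From now on $a>0$. Let $\alpha_j=D_j(A)/a$ and $\alpha_h=D_h(A)/a$. Averaging the triangle inequality over $A$ gives
$$d(j,h)\le\alpha_j+\alpha_h.\tag{3}$$

We use the following observation repeatedly. Let $p(t)=\Pr[d(j,O)>t]$ for some random set $O$, and let $\beta=\int_0^\infty p(t)\,dt$. Since $p\le1$, we have $\int_r^\infty p(t)\,dt\ge\beta-r$ for all $r\ge0$. So for every set $T$ of pieces,
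$$\int_0^\infty p(t)\operatorname{vol}(T\cap B(j,t))\,dt\ \ge\ \operatorname{vol}(T)\,\beta-D_j(T).\tag{4}$$

The first lemma says that a client keeps a claim only when its backup is far away.

**Lemma 6.** *If no release applies, then*
$$b_j(K_j)-\alpha_j\ \ge\ \frac{m_j+s(m_j)}{m_j-a/2}\,\alpha_j .$$

*Proof.* Write $b=b_j(K_j)$ and $a(t)=\operatorname{vol}(A\cap B(j,t))$. By Lemma 1, releasing $A$ multiplies the integrand of (1) by at most $1-(1-a/2)\,a(t)$. So (4) gives
$$b_j(T_j)\le b-(1-a/2)\,a\,(b-\alpha_j).$$
The first term of (2) decreases by at least $(1+m_j+s(m_j))\,a\alpha_j$. Since the release does not apply,
$$0<\frac{\Phi_j(T_j)-\Phi_j(K_j)}{a}\le\tau\,(b-\alpha_j)-\big(m_j+s(m_j)\big)\alpha_j,$$
where
$$\tau=1-(1-m_j+a)(1-a/2)=m_j-a+\frac a2(1-m_j+a).$$
The lemma follows because $0<\tau\le m_j-a/2$. ∎

Now consider the random set $O=O(\mathcal U,K_j\cup K_h)$, which is the same for both clients. Let $\beta_j=\mathbb E\,d(j,O)$ and $\beta_h=\mathbb E\,d(h,O)$. By (1) and (3),
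$$\beta_j\ge b_j(K_j),\qquad|\beta_j-\beta_h|\le\alpha_j+\alpha_h.\tag{5}$$
Define
$$p(t)=\Pr[d(j,O)>t],\qquad u(t)=\operatorname{vol}(T_h\cap B(j,t)),$$
$$N_j=\frac{1-m_j}{a}\int_0^\infty p(t)\,\frac{u(t)^2}{2+u(t)}\,dt,\qquad \mu_j=0.3(2m_j-a).$$
Define $N_h$ and $\mu_h$ symmetrically. The quantity $N_j$ measures what $j$ gains when the pieces of $T_h$ become mutually exclusive.

**Lemma 7.**
$$\frac{\Delta(j,h)}a\le(m_j-m_h)\beta_j+\big(m_h-2m_j-s(m_j)\big)\alpha_j+(m_h-a)\alpha_h+D_h(T_h)-(1+\mu_j)D_j(T_j)-N_j .$$

*Proof.* After the grant, the claim of $j$ is $T_j$. Since $s(m_j)-s(m_j-a)=a\mu_j$, the first term of (2) changes by exactly
$$-a\big(1+m_j+s(m_j)\big)\alpha_j-a(1+\mu_j)D_j(T_j).\tag{6}$$

Let $b$ and $b'$ be the backup distances in the potential of $j$ before and after the grant. With $a(t)$ as in the proof of Lemma 6, formula (1) and Lemma 1 give
$$b\ge\int_0^\infty p(t)\Big(1-u(t)+\frac{u(t)^2}{2+u(t)}\Big)dt,\qquad b'=\int_0^\infty p(t)\big(1-u(t)-a(t)\big)\,dt .$$
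Applying (4) to $K_h$ and to $A$, we obtain
$$b'\le(1-m_h)\beta_j+D_j(K_h),\qquad(1-m_j)(b'-b)\le-a(1-m_j)(\beta_j-\alpha_j)-aN_j .$$

The second term of (2) changes by $ab'+(1-m_j)(b'-b)$. Adding (6) and dividing by $a$ yields
$$\frac{\Delta(j,h)}a\le(m_j-m_h)\beta_j+D_j(K_h)-\big(2m_j+s(m_j)\big)\alpha_j-(1+\mu_j)D_j(T_j)-N_j .$$
Finally, (3) gives $D_j(K_h)\le a\alpha_j+(m_h-a)(\alpha_j+\alpha_h)+D_h(T_h)$. ∎

We also need an inequality in four real variables, which is proved in Appendix A.

**Lemma 8.** *Let $0<a\le m\le M\le1$ and $0\le u\le M-a$. Then*
$$2(M-m)-a-s(m)\ \le\ \frac{m+s(m)}{m-a/2}\left(0.3(2M-a)(M-a-u)+\frac{1-m}{a}\cdot\frac{u^2}{2+u}\right).$$

*Proof (of Lemma 2).* The case $A=\emptyset$ was handled above. By symmetry, assume $m_j\le m_h$. Adding the bounds of Lemma 7 for $(j,h)$ and $(h,j)$ gives
$$
\begin{aligned}
\frac{\Delta(j,h)+\Delta(h,j)}a\le{}&(m_h-m_j)(\beta_h-\beta_j+\alpha_j-\alpha_h)-\big(a+s(m_j)\big)\alpha_j-\big(a+s(m_h)\big)\alpha_h\\
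&-\mu_jD_j(T_j)-\mu_hD_h(T_h)-N_j-N_h .
\end{aligned}
$$
Use (5) and drop some nonpositive terms. This gives
$$\frac{\Delta(j,h)+\Delta(h,j)}a\le\big(2(m_h-m_j)-a-s(m_j)\big)\alpha_j-Z,\tag{7}$$
where $Z=s(m_h)\alpha_h+\mu_hD_h(T_h)+N_j$.

We now bound $Z$ from below. The pieces of $T_h$ that are far from $j$ contribute to its first two terms, and those near $j$ contribute to $N_j$.

We have $\mu_h(m_h-a)\le0.6\,m_h^2\le s(m_h)$. By (3), every piece $e$ satisfies $\alpha_h+d(h,e)\ge\max\{0,d(j,e)-\alpha_j\}$. Hence
$$s(m_h)\alpha_h+\mu_hD_h(T_h)\ \ge\ \mu_h\sum_{e\in T_h}y_e\big(\alpha_h+d(h,e)\big)\ \ge\ \mu_h\int_{\alpha_j}^\infty\big(m_h-a-u(t)\big)\,dt .$$
Put
$$\Lambda=\min_{0\le u\le m_h-a}\Big(\mu_h(m_h-a-u)+\frac{1-m_j}{a}\cdot\frac{u^2}{2+u}\Big)\ \ge 0 .$$
Using $0\le p\le1$, and then (5) and Lemma 6, we get
$$Z\ \ge\ \Lambda\int_{\alpha_j}^\infty p(t)\,dt\ \ge\ \Lambda(\beta_j-\alpha_j)\ \ge\ \Lambda\,\frac{m_j+s(m_j)}{m_j-a/2}\,\alpha_j .$$
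By Lemma 8 with $m=m_j$ and $M=m_h$, the right side of (7) is at most zero. ∎

### 3.1 Running time of the algorithm

There are at most $n=|\mathcal F|(|\mathcal C|+1)$ pieces. The integrand of (1) is a step function with at most $n+1$ steps, and each of its values is a product of at most $n$ rational numbers. Every potential can therefore be computed exactly in polynomial time. Its bit length is polynomial and does not depend on the weights.

The bundling phase makes at most $n|\mathcal C|$ steps, and each step evaluates $O(|\mathcal C|^2)$ potentials. Each iteration of the sampling phase permanently zeroes an entry $z_{U,i}$ or makes a coordinate $z_i$ integral.

If only the total connection cost matters, the mixing phase can be omitted. One run of the bundling phase with $w_j=1$ then suffices.

### 3.2 Consequences for variants of the k-median problem

*Facility costs.* Suppose facilities have opening costs in addition to the bound $k$, as in [14]. Add these costs to the objective of LP(1) and apply Theorem 1. The expected opening cost equals its fractional value, and the expected connection cost is at most 2.6 times its fractional value.

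*Several types of facilities.* In this variant, also from [14], each client needs one facility of every type, and all types share the bound $k$. Run the first three phases and step 1 of the sampling phase separately for each type. In step 2, pair facilities of the same type for as long as possible. Every type has volume at least 1, so it receives an open facility. The proof of Lemma 5 does not depend on the order of the pairs, so the ratio is again 2.6.

*Many side constraints.* Let $q^1,\dots,q^r\in[0,1]^{\mathcal F}$ describe budgets or overlapping group quotas. For every real $\theta$, the function $\exp(\theta\sum_{i\in S}q^\ell_i)$ is supermodular. Property 3 thus gives the Chernoff bounds of independent rounding. In particular, let $0<\epsilon,\delta<1$, and suppose that $q^\ell\cdot y\ge3\epsilon^{-2}\ln(2r/\delta)$ for all $\ell$. Then, with probability at least $1-\delta$, all $r$ sums are within a factor $1\pm\epsilon$ of their fractional values. The rounding does not need to know these constraints.

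## 4 A lower bound for negatively correlated rounding

*Proof (of Theorem 2).* We use the standard integrality gap instance, a star with $k+1$ leaves and edges of length 1. Every vertex is a facility, and every leaf is a client. The centre has $y=1/k$ and each leaf has $y=1-1/k$, so the total volume is $k$. Each client uses its own leaf and the centre. The total fractional cost is $\nu=1+1/k$.

Let $X$ be the number of closed leaves, and let $I$ indicate that the centre is open. Then $\mathbb E X=\nu$. Pairwise negative correlation gives $\operatorname{Var}X\le\nu$, and so $\mathbb E X^2\le2\nu^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E[XI]\le\nu\sqrt{2/k}.$$
A client at a closed leaf pays 1 if the centre is open, and at least 2 otherwise. The expected cost is therefore at least $\mathbb E[2X-XI]\ge(2-\sqrt{2/k})\,\nu$. ∎

The best ratio of a negatively correlated, marginal-preserving rounding thus lies between 2 and 2.6. Our loss above 2 comes entirely from the term $s(m)$ in (2). By (7), this term is needed only when two overlapping claims have different volumes. We do not know whether the ratio 2 can be attained.

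## A Proof omitted from Section 3

*Proof (of Lemma 8).* Write $s=s(m)$. If $2(1-m)\le a+s$, the left side is nonpositive and there is nothing to prove. So assume that
$$2(1-m)>a+s.\tag{8}$$
Put
$$r=2m-a,\qquad\rho=\frac{m+s}{m-a/2}=\frac{r+a+2s}{r},\qquad g=a(3-a),\qquad R=0.07+1.74m^2+1.6a .$$
We will show that
$$\rho(r+s)\ge\tfrac53+R\tag{9}$$
and
$$4(1-m)\ge g/R+0.6g.\tag{10}$$

These two inequalities imply the lemma, as follows. Let $q=M-a-u\ge0$ and $W=q+u/2$. The left side of the lemma equals $2W+u-(r+s)$. We have $2M-a\ge2(q+u)$ and $2+u\le3-a$. So the expression in parentheses on the right side is at least
$$0.6\,q(q+u)+\frac{1-m}{g}u^2=0.6W^2+\Big(\frac{1-m}g-0.15\Big)u^2\ge0.6W^2+\frac{u^2}{4R},$$
where the last step uses (10). Maximizing the two quadratics separately and using (9), we get
$$\big(2W-0.6\rho W^2\big)+\Big(u-\frac{\rho u^2}{4R}\Big)\le\frac{5/3+R}{\rho}\le r+s .$$
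This is the required inequality.

*Proof of (9).* By the AM–GM inequality,
$$\rho(r+s)=r+a+3s+\frac{s(2s+a)}r\ge a+3s+2s\sqrt{2+a/s}.$$
Since $s\ge0.6m\ge0.6a$, we have $a/s\le5/3$. The inequality $\sqrt{2+t}\ge1.4+0.3t$ holds at $t=0$ and at $t=5/3$, and hence between them by concavity. Therefore
$$\rho(r+s)\ge5.8s+1.6a=1.74+1.74m^2+1.6a\ge\tfrac53+R .$$

*Proof of (10).* There are two cases.

1. $m\le1/2$. Since $m\ge a$, we have $g/R\le(3-a)/(1.6+1.74a)$. This function of $a$ is convex. Checking $a=0$ and $a=1/2$ shows that it is at most $1.875-1.7a$ on $[0,1/2]$. Also $0.6g\le1.8a$. So the right side of (10) is at most $1.875+0.1a<2\le4(1-m)$.

2. $m>1/2$. Then $s>3/8$ and $R>0.5+1.6a$. By (8),
$$4(1-m)-0.6g>0.75+0.2a+0.6a^2 .$$
It therefore suffices to show that $(0.5+1.6a)(0.75+0.2a+0.6a^2)-g\ge0$. This difference equals
$$0.96\,a(a-0.4)^2+\big(2.388a^2-1.8536a+0.375\big).$$
The last quadratic is positive, because $1.8536^2<3.44<4\cdot2.388\cdot0.375$. ∎
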